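# A Short Analysis of Gradient Tracking for Decentralized Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient tracking (GT) on a network of $n$ agents with heterogeneous data. Koloskova, Lin and Stich bounded its complexity on non-convex, convex and strongly convex problems in terms of two spectral parameters $p$ and $c$ of the mixing matrix. We give a short, self-contained proof in which one consensus estimate serves all three cases. The consensus error is a combination of past gradients whose coefficients sum to zero. Each past gradient can therefore be compared with the gradient at the current average iterate, and the estimate follows from the triangle inequality.

We recover both convex bounds without their network-dependent logarithms. One coefficient of the non-convex bound is printed as $1/(\sqrt p\,c+p\sqrt n)$, whereas the original proof leads to $1/(\sqrt p\,c)+1/(p\sqrt n)$. We show that the printed form is false, and we improve the second form to $1/(\sqrt p\,c)$.

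## 1 Introduction

In decentralized training, each worker keeps its own data and exchanges messages only with its neighbors. Decentralized SGD [8] slows down when the workers' data differ [7]. Gradient tracking [5, 9] avoids this by letting each worker follow a running estimate of the global gradient.

The main theorem of Koloskova, Lin and Stich [6, Theorem 2] shows that this correction costs little. When the spectrum of the mixing matrix stays away from $-1$, GT depends on the spectral gap essentially as decentralized SGD does on identical data.

Their proof is long because the matrix that propagates the model and tracking errors is not a contraction. It works on blocks of $\tilde\Theta(1/p)$ steps, introduces a moving average to control the growth inside a block, and treats the first block separately. It also needs two consensus recursions, one for convex and one for non-convex objectives. Later analyses avoid the blocks, but each covers only part of the theorem (Table 1).

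In this paper we treat all three cases with one argument. It uses no recursion for the consensus error and no estimate of the tracking error.

**Table 1.** Analyses of stochastic GT. NC, C and SC stand for non-convex, convex and strongly convex.

| Reference | Cases | Scope | Treatment of the consensus error |
|---|---|---|---|
| Koloskova et al. [6] | NC, C, SC | symmetric $W$ | two block recursions and a moving average |
| Alghunaim and Yuan [3] | NC, Polyak–Łojasiewicz | GT rates for $W\succeq0$ | primal-dual form, similarity transformation |
| Alghunaim and Yuan [4] | C, SC | $W\succeq0$, a variant of GT | the same, centered at a minimizer |
| Alghunaim [1] | C, SC | time-varying $W$, cubic gap dependence | Lyapunov norm for the pair of errors |
| Alghunaim et al. [2] | SC | diagonalizable $W$ | convolution centered at the minimizer |
| this work | NC, C, SC | symmetric $W$ | convolution centered at the current average |

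**Contributions.**

- We prove one consensus estimate (Lemma 6) that needs no convexity. Together with the usual descent inequalities, it gives all three rates. The whole proof is in Section 6.
- The resulting bounds are slightly stronger than those derived in [6]. They have no factor $\log\frac1p$, no separate lower bound on the number of iterations, and no term $1/(p\sqrt n)$.
- We show by an example that the non-convex bound in [6] has to be corrected (Theorem 2).

## 2 Related Work

**Gradient Tracking.** The method goes back to Di Lorenzo and Scutari [5] and Nedić, Olshevsky and Shi [9]. Pu and Nedić [10] analyzed it with stochastic gradients on strongly convex problems, and Xin, Khan and Kar [12] on non-convex problems. The dependence on the spectral gap was improved in [6] and [3]. For convex problems and positive semidefinite mixing matrices, [4] already removed the logarithms and the lower bound on the number of iterations, for a variant of the algorithm.

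**Convolution Formulas.** The closest work is that of Alghunaim, Cai and Sayed [2]. They write the consensus error as an exact convolution [2, Lemma 3] and bound weighted sums of its coefficients [2, Lemmas 5 and 7]. Our formula (4) is theirs without the centering, and the inequality in our Lemma 3 is a pointwise version of such bounds. The same coefficients appear within a single block in [6, Lemma 13].

The analysis in [2] concerns strongly convex problems. For these it gives a finer spectral dependence than [6], which we do not pursue. It centers the gradients at the minimizer, and without convexity the resulting differences are not controlled by $\|\nabla f\|$. Our additional step is to use the vanishing sum of the coefficients to center the whole history at the current average. The non-convex proofs in [3, 6] instead compare each gradient with the average iterate of its own time step.

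**Standard Tools.** Bounding an exponentially weighted norm of a sequence by a fraction of itself is the small-gain argument, which [9] applied to deterministic GT. The descent inequalities are those of [7, Lemmas 8 and 11], and the exponential weights are used as in [11]. We include proofs of what we need.

## 3 Setup

The $n\ge2$ nodes jointly minimize

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\mathbb R^d. \tag{1}
$$

They communicate through a symmetric, doubly stochastic matrix $W\in[0,1]^{n\times n}$.

### 3.1 Notation

For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, let $\bar x$ be the mean of the columns, and put

$$
\bar X=X\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \Delta X=X-\bar X,\qquad \nabla f(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)].
$$

We write $\tilde W=W-\frac1n\mathbf 1\mathbf 1^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For a random $d\times n$ matrix we use the norm

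$$
\|A\|_{\mathbb E}=\big(\tfrac1n\mathbb E\|A\|_F^2\big)^{1/2}.
$$

It satisfies $\|AP\|_{\mathbb E}\le\|A\|_{\mathbb E}\|P\|$ for every deterministic $n\times n$ matrix $P$.

### 3.2 Algorithm

Let $G^{(t)}$ have columns $\nabla F_i(x_i^{(t)},\xi_i^{(t)})$. Starting from a deterministic $X^{(0)}$ and $Y^{(0)}=G^{(0)}$, GT with stepsize $\gamma>0$ iterates

$$
X^{(t+1)}=\big(X^{(t)}-\gamma Y^{(t)}\big)W,\qquad Y^{(t+1)}=Y^{(t)}W+G^{(t+1)}-G^{(t)}. \tag{GT}
$$

We denote the gradient noise by $Z^{(t)}=G^{(t)}-\nabla f(X^{(t)})$ and the mean of the exact local gradients by $m^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)})$.

### 3.3 Assumptions

The assumptions are those of [6], with the sampling model made explicit.

**Assumption 1 (Mixing).** The eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We set

$$
p=1-\max\{|\lambda_2|,|\lambda_n|\}^2,\qquad c=1-\min\{\lambda_n,0\}^2 .
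$$

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 3 (Convexity, used only where stated).** Every $f_i$ is $\mu$-strongly convex with $0\le\mu\le L$, and $f$ has a minimizer $x^\star$.

**Assumption 4 (Noise).** The samples $\xi_i^{(t)}\sim\mathcal D_i$ are independent, and the stochastic gradients are unbiased. For all $x_1,\dots,x_n$, we have $\frac1n\sum_i\mathbb E\|\nabla F_i(x_i,\xi_i)-\nabla f_i(x_i)\|^2\le\sigma^2$.

By induction, all iterates have finite second moments. Smoothness gives

$$
\|\nabla f(X)-\nabla f(X')\|_{\mathbb E}\le L\|X-X'\|_{\mathbb E},\qquad 
\mathbb E\|m^{(t)}-\nabla f(\bar x^{(t)})\|^2\le L^2\|\Delta X^{(t)}\|_{\mathbb E}^2 . \tag{2}
$$

Given the past, the columns of $Z^{(t)}$ are independent and have mean zero. Cross terms therefore vanish, and for deterministic matrices $P_t$,

$$
\Big\|\sum_t Z^{(t)}P_t\Big\|_{\mathbb E}^2\le\sigma^2\sum_t\|P_t\|^2,\qquad \mathbb E\|\bar z^{(t)}\|^2\le\frac{\sigma^2}{n}. \tag{3}
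$$

## 4 Convergence results

### 4.1 Main theorem

Let $f^\star$ be a lower bound on $f$, equal to $f(x^\star)$ under Assumption 3. Define

$$
F_0=f(\bar x^{(0)})-f^\star,\qquad R_0=\|\bar x^{(0)}-x^\star\|,\qquad \tilde R_0^2=\|\Delta X^{(0)}\|_{\mathbb E}^2+L^{-2}\|\Delta Y^{(0)}\|_{\mathbb E}^2 .
$$

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $\varepsilon>0$. In each case below there is a constant stepsize for which the stated guarantee holds for all $T\ge T_\varepsilon$. The notation $\mathcal O$ hides only absolute constants.*

**Non-convex:** $\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\varepsilon$, *with*

$$
T_\varepsilon=\mathcal O\left(\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sigma}{\sqrt p\,c\,\varepsilon^{3/2}}+\frac1{pc\,\varepsilon}\Big)LF_0+\frac{L^2\tilde R_0^2}{p\,\varepsilon}\right).
$$

**Strongly convex:** *Under Assumption 3 with $\mu>0$, put $w_t=(1-\mu\gamma)^{-t}$ and $S_T=\sum_{t=0}^Tw_t$. Then*

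$$
\sum_{t=0}^T\frac{w_t}{S_T}\big[\mathbb Ef(\bar x^{(t)})-f^\star\big]+\frac\mu2\,\mathbb E\|\bar x^{(T+1)}-x^\star\|^2\le\varepsilon,
$$

*with*

$$
T_\varepsilon=\mathcal O\left(\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt L\,\sigma}{\mu\sqrt p\,c\sqrt\varepsilon}+\frac L{\mu pc}\Big)\log\Big(1+\frac{4\mu(R_0^2+\tilde R_0^2)}{\varepsilon}\Big)\right).
$$

**General convex:** *Under Assumption 3,* $\frac1{T+1}\sum_{t=0}^T\big[\mathbb Ef(\bar x^{(t)})-f^\star\big]\le\varepsilon$, *with*

$$
T_\varepsilon=\mathcal O\left(\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\sigma}{\sqrt p\,c\,\varepsilon^{3/2}}+\frac L{pc\,\varepsilon}\Big)R_0^2+\frac{L\tilde R_0^2}{p\,\varepsilon}\right).
$$

### 4.2 No speedup in the second non-convex term

The next result is not needed for Theorem 1. It shows that the $\varepsilon^{-3/2}$ term in the non-convex bound cannot decay with $n$. The proof is in Appendix A.

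**Theorem 2.** *For every $n\ge2$ and $\kappa\in(0,1]$ there is an instance satisfying Assumptions 1, 2 and 4, with $p=\frac34$, $c=\sigma=1$, $L=\frac32$, $F_0=\frac12$ and $\tilde R_0\le1$, such that for every $\gamma>0$ and every $T\le\kappa^{-3/2}$,*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^{(t)})\|^2\ge\frac{\kappa}{320^2}.
$$

## 5 Discussion

We compare Theorem 1 with [6, Theorem 2]. As in the proofs of that paper, we read its random quantities in expectation and its final distance to $x^\star$ as squared.

### 5.1 The convex cases

Theorem 1 implies both convex statements, for the same algorithm, mixing matrices and initial points. The only remaining logarithm is the one displayed, and it does not involve $p$ or $c$.

### 5.2 The non-convex case

The printed statement needs two corrections.

**The first term.** It reads $\sigma^2/(n\varepsilon)$. Table 2 and the appendix of [6] show that $\sigma^2/(n\varepsilon^2)$ is meant.

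**The second term.** Its coefficient is printed as $1/(\sqrt p\,c+p\sqrt n)$. Take $n=\lceil1/\kappa\rceil$ and $\varepsilon=10^{-6}\kappa$ in Theorem 2. The printed coefficient would give accuracy $\varepsilon$ after $\tilde{\mathcal O}(1/\kappa)$ iterations, but more than $\kappa^{-3/2}$ are necessary. This is a contradiction as $\kappa\to0$.

The non-convex consensus recursion in [6] has a noise term of order $\gamma^2\sigma^2\big(\frac1{pc^2}+\frac1{p^2n}\big)$ per node, up to logarithms. It leads to the coefficient

$$
\frac1{\sqrt p\,c}+\frac1{p\sqrt n}.
$$

Theorem 1 proves this corrected statement and removes the second summand. It also gives the printed coefficient whenever $np=\mathcal O(c^2)$, as on the ring and the two-dimensional torus in [6, Table 3].

## 6 Proof of the main theorem

Throughout this section,

$$
\tau=\frac8p,\qquad \gamma\le\frac{pc}{500L},\qquad\text{so that}\qquad \gamma L\tau\le\frac c{56}.
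$$

**Key Lemma.** A gradient computed $k\ge1$ steps ago will enter the consensus error through the matrix

$$
H_k=k\tilde W^k-(k-1)\tilde W^{k-1}.
$$

**Lemma 3 (Cancellation and decay).** *We have $\sum_{k=1}^tH_k=t\tilde W^t$, $\ \sum_{k\ge1}H_k=0$ and $\|H_k\|\le\frac{14}c\,e^{-2k/\tau}$.*

*Proof.* The sum telescopes, and $t\tilde W^t\to0$ because $\|\tilde W\|=\sqrt{1-p}\le e^{-4/\tau}$.

Let $\lambda$ be an eigenvalue of $\tilde W$, and put $a=1-\lambda^2\in[p,1]$. We have $c\le2(1+\lambda)$. This is clear for $\lambda\ge0$, and for $\lambda<0$ it follows from $c\le1-\lambda^2$. Hence $1-\lambda\le 2a/c$. The corresponding eigenvalue of the symmetric matrix $H_k$ has modulus

$$
|\lambda|^{k-1}\,|1-k(1-\lambda)|\le e^{-a(k-1)/2}\cdot\frac8c\Big(1+\frac{ak}4\Big)\le\frac{8\sqrt e}{c}\,e^{-ak/4}\le\frac{14}c\,e^{-2k/\tau}.\qquad\square
$$

**Lemma 4 (Explicit iterates).** *For all $t\ge0$,*

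$$
\Delta X^{(t)}=\Delta X^{(0)}\tilde W^t-\gamma\sum_{k=1}^tG^{(t-k)}H_k, \tag{4}
$$

$$
\bar x^{(t+1)}=\bar x^{(t)}-\gamma\big(m^{(t)}+\bar z^{(t)}\big). \tag{5}
$$

*Proof.* With $G^{(-1)}=0$, the second update in (GT) gives $Y^{(s)}=\sum_{j=0}^s(G^{(j)}-G^{(j-1)})W^{s-j}$. The first update then gives

$$
X^{(t)}=X^{(0)}W^t-\gamma\sum_{s=0}^{t-1}Y^{(s)}W^{t-s}
=X^{(0)}W^t-\gamma\sum_{j=0}^{t-1}\big(G^{(j)}-G^{(j-1)}\big)(t-j)W^{t-j}.
$$

In the last sum, the coefficient of $G^{(t-k)}$ is $kW^k-(k-1)W^{k-1}$. Multiplying on the right by $I-\frac1n\mathbf 1\mathbf 1^\top$ yields (4). Multiplying by $\frac1n\mathbf 1$ yields $\bar x^{(t)}=\bar x^{(0)}-\gamma\sum_{j=0}^{t-1}\bar g^{(j)}$, and hence (5). $\square$

**Average Sequence.** By (5), the average performs SGD with a bias that is controlled by (2). Write $e_t=\mathbb Ef(\bar x^{(t)})-f^\star$ and, in the convex cases, $r_t=\mathbb E\|\bar x^{(t)}-x^\star\|^2$.

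**Lemma 5 (Descent, cf. [7]).** *We have*

$$
e_{t+1}\le e_t-\frac\gamma2\,\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\frac{\gamma L^2}2\|\Delta X^{(t)}\|_{\mathbb E}^2+\frac{\gamma^2L\sigma^2}{2n}, \tag{6}
$$

*and under Assumption 3,*

$$
r_{t+1}\le(1-\mu\gamma)r_t-\gamma e_t+2\gamma L\|\Delta X^{(t)}\|_{\mathbb E}^2+\frac{\gamma^2\sigma^2}n. \tag{7}
$$

*Proof.* We omit the superscript $(t)$. Smoothness, (5) and (3) give

$$
e_{t+1}\le e_t-\gamma\,\mathbb E\langle\nabla f(\bar x),m\rangle+\frac{\gamma^2L}2\Big(\mathbb E\|m\|^2+\frac{\sigma^2}n\Big).
$$

Substitute $-2\langle\nabla f(\bar x),m\rangle=\|m-\nabla f(\bar x)\|^2-\|\nabla f(\bar x)\|^2-\|m\|^2$. Then (2) and $\gamma L\le1$ give (6).

For (7), the relations (5) and (3) give

$$
r_{t+1}\le r_t-2\gamma\,\mathbb E\langle m,\bar x-x^\star\rangle+\gamma^2\,\mathbb E\|m\|^2+\frac{\gamma^2\sigma^2}n .
$$

Split $\bar x-x^\star=(\bar x-x_i)+(x_i-x^\star)$. Applying smoothness to the first part and strong convexity to the second,

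$$
\langle\nabla f_i(x_i),\bar x-x^\star\rangle\ge f_i(\bar x)-f_i(x^\star)-\frac L2\|\bar x-x_i\|^2+\frac\mu2\|x_i-x^\star\|^2 .
$$

Averaging over $i$ and using Jensen's inequality, we get $2\,\mathbb E\langle m,\bar x-x^\star\rangle\ge2e_t-L\|\Delta X\|_{\mathbb E}^2+\mu r_t$.

Next, $f^\star\le f(x-\frac1L\nabla f(x))\le f(x)-\frac1{2L}\|\nabla f(x)\|^2$ for every $x$, so

$$
\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le2Le_t. \tag{8}
$$

With (2), this gives $\mathbb E\|m\|^2\le4Le_t+2L^2\|\Delta X\|_{\mathbb E}^2$. Inserting both bounds and using $\gamma L\le\frac14$ proves (7). $\square$

**Consensus Distance.** Fix $T\ge0$ and positive weights with $w_0=1$ and $w_{t+1}\le e^{2/\tau}w_t$. Let $S_T=\sum_{t=0}^Tw_t$. For a sequence $U=(U^{(t)})_t$ of random matrices, define the weighted $L^2$ norm

$$
\|U\|_w^2=\sum_{t=0}^T\frac{w_t}{S_T}\|U^{(t)}\|_{\mathbb E}^2 .
$$

If $U^{(t)}=0$ for $t<0$, the condition on the weights bounds the effect of a delay by $k$ steps:

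$$
\big\|(U^{(t-k)})_t\big\|_w\le e^{k/\tau}\|U\|_w. \tag{9}
$$

We compare the two quantities

$$
D=\|\Delta X\|_w,\qquad N=\Big(\sum_{t=0}^T\frac{w_t}{S_T}\,\mathbb E\|\nabla f(\bar x^{(t)})\|^2\Big)^{1/2}.
$$

**Lemma 6 (Consensus distance).** *Under Assumptions 1, 2 and 4,*

$$
D^2\le\frac{N^2}{8L^2}+\Gamma,\qquad\text{where}\quad\Gamma=\frac{128\tilde R_0^2}{pS_T}+\frac{7200\gamma^2\sigma^2}{pc^2}.
$$

*Proof.* Let $M^{(t)}=m^{(t)}\mathbf 1^\top$. By (2), $\|M\|_w\le N+LD$. For $t<0$, set $X^{(t)}=\bar X^{(0)}$ and $Z^{(t)}=M^{(t)}=0$. Then $\bar X^{(t+1)}=\bar X^{(t)}-\gamma(M^{(t)}+\bar Z^{(t)})$ holds for all integers $t$.

By Lemma 3, $\sum_{k\ge1}H_k=0$ and $\sum_{k>t}H_k=-t\tilde W^t$. We can therefore write (4) as $\Delta X^{(t)}=A^{(t)}-\gamma B^{(t)}-\gamma C^{(t)}$, where

$$
\begin{aligned}
A^{(t)}&=\big(\Delta X^{(0)}-\gamma t\,\Delta\nabla f(\bar X^{(0)})\big)\tilde W^t,\\
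B^{(t)}&=\sum_{k=1}^tZ^{(t-k)}H_k,\\
C^{(t)}&=\sum_{k\ge1}\big(\nabla f(X^{(t-k)})-\nabla f(\bar X^{(t)})\big)H_k .
\end{aligned}
$$

We bound the three terms in turn.

*Initialization.* Since $\nabla f(X^{(0)})=\mathbb EY^{(0)}$, Jensen's inequality and (2) give $\|\Delta\nabla f(\bar X^{(0)})\|_{\mathbb E}\le2L\tilde R_0$. Thus

$$
\|A^{(t)}\|_{\mathbb E}\le(1+2\gamma Lt)\,e^{-4t/\tau}\tilde R_0\le e^{-2t/\tau}\tilde R_0 .
$$

As $w_t\le e^{2t/\tau}$ and $\sum_{t\ge0}e^{-2t/\tau}\le1+\frac\tau2\le\tau$, we obtain $\|A\|_w\le\tilde R_0\sqrt{\tau/S_T}$.

*Noise.* By (3), Lemma 3 and $\sum_{k\ge1}e^{-4k/\tau}\le\frac\tau4$, we have $\|B\|_w\le7\sigma\sqrt\tau/c$.

*Drift.* The two arguments of $\nabla f$ in $C^{(t)}$ differ by

$$
X^{(t-k)}-\bar X^{(t)}=\Delta X^{(t-k)}+\gamma\sum_{j=1}^kM^{(t-j)}+\gamma\sum_{j=1}^k\bar Z^{(t-j)} .
$$

By (9) and (3), this sequence in $t$ has $\|\cdot\|_w$-norm at most $e^{k/\tau}\big(D+\gamma k\|M\|_w+\gamma\sigma\sqrt k\big)$.

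We have $\sum_{k\ge1}k^se^{-k/\tau}\le\tau^{1+s}$ for $s\in\{0,\frac12,1\}$. Indeed, for $s=0$ and $s=1$ the sums equal $(e^{1/\tau}-1)^{-1}$ and $(2\sinh\frac1{2\tau})^{-2}$, and Cauchy–Schwarz gives the case $s=\frac12$. The triangle inequality, (2) and Lemma 3 now yield

$$
\gamma\|C\|_w\le\frac{14\gamma L\tau}c\Big(D+\gamma\tau(N+LD)+\gamma\sigma\sqrt\tau\Big)\le\frac D2+\frac N{8L}+\frac{\gamma\sigma\sqrt\tau}4,
$$

where we used $14\gamma L\tau/c\le\frac14$ and $\gamma L\tau\le\frac12$.

Add the three bounds and move $D/2$, which is finite, to the left. This gives

$$
D\le\frac N{4L}+2\tilde R_0\sqrt{\frac\tau{S_T}}+\frac{15\gamma\sigma\sqrt\tau}c .
$$

The lemma follows from $(a_1+a_2+a_3)^2\le2a_1^2+4a_2^2+4a_3^2$ and $\tau=8/p$. $\square$

**Proof of Theorem 1.** Take $w_t=(1-\mu\gamma)^{-t}$, with $\mu=0$ in the non-convex and general convex cases. These weights are admissible, because $\mu\gamma\le1/\tau\le\frac18$ implies $(1-\mu\gamma)^{-1}\le e^{2/\tau}$. They also satisfy

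$$
\mu\gamma S_T=w_T-(1-\mu\gamma). \tag{10}
$$

In the non-convex case, summing (6) and applying Lemma 6 gives

$$
N^2\le\frac{2F_0}{\gamma S_T}+\frac{\gamma L\sigma^2}n+\frac{N^2}8+L^2\Gamma .
$$

In the convex cases, let $\bar e=\sum_{t=0}^T\frac{w_t}{S_T}e_t$, so that $N^2\le2L\bar e$ by (8). Multiply (7) by $w_t/(\gamma S_T)$ and sum over $t$. The terms $r_t$ telescope, and $w_T/(\gamma S_T)\ge\mu$ by (10). Lemma 6 then gives

$$
\bar e+\mu r_{T+1}\le\frac{R_0^2}{\gamma S_T}+\frac{\gamma\sigma^2}n+\frac{\bar e}2+2L\Gamma .
$$

To finish all cases together, set

$$
(\mathcal E,Q,\eta)=\begin{cases}\big(N^2/L,\ 2F_0/L,\ \varepsilon/L\big)&\text{in the non-convex case,}\\[2pt] \big(\bar e+\frac\mu2r_{T+1},\ R_0^2,\ \varepsilon\big)&\text{in the convex cases.}\end{cases}
$$

We must show that $\mathcal E\le\eta$. After rearranging, each of the two inequalities above implies

$$
\mathcal E\le\frac1{S_T}\Big(\frac{2Q}\gamma+\frac{512L\tilde R_0^2}p\Big)+\frac{2\gamma\sigma^2}n+\frac{28800\,L\gamma^2\sigma^2}{pc^2}. \tag{11}
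$$

Choose the stepsize by

$$
\frac1\gamma=500\Big(\frac{\sigma^2}{n\eta}+\frac{\sqrt L\,\sigma}{\sqrt p\,c\sqrt\eta}+\frac L{pc}\Big).
$$

Then $\gamma\le pc/(500L)$, and the last two terms of (11) sum to at most $\eta/2$. It therefore suffices that

$$
S_T\ge\frac{4Q}{\gamma\eta}+\frac{1024L\tilde R_0^2}{p\eta}. \tag{12}
$$

For $\mu=0$ we have $S_T=T+1$, and (12) gives the non-convex and general convex bounds.

For $\mu>0$, the right side of (12) is at most $4(R_0^2+\tilde R_0^2)/(\gamma\varepsilon)$, while $\mu\gamma S_T\ge e^{\mu\gamma T}-1$ by (10). Hence (12) holds once

$$
T\ge\frac1{\mu\gamma}\log\Big(1+\frac{4\mu(R_0^2+\tilde R_0^2)}\varepsilon\Big),
$$

which is the strongly convex bound. $\square$

## 7 Conclusion

The rates of GT follow from two properties of the matrices $H_k$. Their decay determines the dependence on $p$ and $c$. Their vanishing sum removes any fixed difference between the local gradients, so data heterogeneity enters only through the initialization. Neither property involves convexity, which is why one consensus estimate covers all three cases.

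## A Proof of Theorem 2

The example has two coordinates, $x=(u,v)$. Small stepsizes make little progress in $v$, and large stepsizes create a bias in $u$.

Let $W=\frac12(I+\frac1n\mathbf 1\mathbf 1^\top)$. Start every node at $(0,\kappa^{-1/2})$, and take

$$
F_i(x,\xi)=\frac{u^2}2+\frac{u|u|}4+\frac{\kappa v^2}2+\xi u,\qquad \xi\text{ uniform on }\{-1,1\}.
$$

Then $\nabla f(x)=(u+\frac12|u|,\ \kappa v)$ and $f^\star=0$, and the parameters have the stated values. Let $N^2=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x^{(t)})\|^2$. The proof of Lemma 4 does not use the bound on the stepsize, so (5) holds for every $\gamma>0$.

**Short horizons and small stepsizes.** By (5), $\bar v^{(t)}=(1-\gamma\kappa)^t\kappa^{-1/2}$, so

$$
\|\nabla f(\bar x^{(t)})\|^2\ge\kappa(1-\gamma\kappa)^{2t}.
$$

If $T\le2$, the term $t=0$ gives $N^2\ge\kappa/3$. If $T\ge3$ and $\gamma\kappa T\le\frac14$, Bernoulli's inequality gives $N^2\ge\kappa/2$.

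**Large stepsizes.** Suppose that $T\ge3$ and $\gamma\kappa T>\frac14$. Since $T\le\kappa^{-3/2}$,

$$
\gamma>\frac{\sqrt\kappa}4\qquad\text{and}\qquad\frac1\gamma<4T^{1/3}\le4\sqrt{T+1}.
$$

For $t\ge1$, the update (GT) shows that $u_i^{(t)}$ equals $-\gamma W_{ii}\,\xi_i^{(t-1)}$ plus a random variable independent of $\xi_i^{(t-1)}$. Since $\frac12(|a+b|+|a-b|)\ge|b|$ and $W_{ii}\ge\frac12$, it follows that $\mathbb E|u_i^{(t)}|\ge\gamma/2$.

The first coordinate of (5) gives

$$
\mathbb E\bar u^{(T)}=-\gamma\sum_{t=0}^{T-1}\Big(\mathbb E\bar u^{(t)}+\frac1{2n}\sum_{i=1}^n\mathbb E|u_i^{(t)}|\Big).
$$

Moreover, $\|\nabla f(x)\|\ge|u|/2$ implies $\sum_{t=0}^T\mathbb E|\bar u^{(t)}|^2\le4(T+1)N^2$. Combining these facts with Cauchy–Schwarz,

$$
\frac{\gamma(T-1)}4\le\sum_{t=0}^{T-1}\mathbb E|\bar u^{(t)}|+\frac{\mathbb E|\bar u^{(T)}|}\gamma\le2(T+1)N+\frac{2\sqrt{T+1}\,N}\gamma\le10(T+1)N .
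$$

As $T\ge3$, we conclude that $N\ge\gamma/80\ge\sqrt\kappa/320$. $\square$
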